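# A Sharp Threshold for Scalable Density-based Clustering under Monotone Additive Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately DBSCAN can be computed in subquadratic time in high dimensions under a distance $\sum_i\varphi(x_i,y_i)$. The cost $\varphi$ may be any nonnegative symmetric function that vanishes on the diagonal and does not decrease as its arguments move apart. The answer depends on one number $\lambda^*\in[1,\infty]$, defined by a lopsided triangle inequality for $\varphi$.

For every $c>\lambda^*$, our randomized algorithm *aDBSCAN* approximates the radius within a factor $c$ using $\tilde O(dn^{2-\delta})$ operations and evaluations of $\varphi$, for some $\delta=\delta(\varphi,c)>0$. It keeps $minPts$ exact and assumes nothing about the data. For every $c<\lambda^*$, such a running time would refute the Orthogonal Vectors Hypothesis. Unconditionally, the number of sets needed to approximate all neighborhoods jumps at $\lambda^*$ from polynomial to $2^n$. If $\lambda^*$ is finite, the time drops to $\tilde O(dn^{1+\delta})$ for any $\delta>0$ once $c$ is a large enough constant. The threshold is $1$ for the $\chi^2$ and Jensen–Shannon distances and $\infty$ for symmetrized KL, and every intermediate value occurs.

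## 1 Introduction

DBSCAN [1] calls a point *core* if at least $minPts$ points lie within distance $\varepsilon$ of it, and links nearby core points into clusters. OPTICS [2] displays these clusters for many radii at once. Both definitions make sense for any distance measure. In high dimensions, however, the generic way to compute them is to compare all pairs.

Xu and Pham [3] avoid this cost with random projections. Their sDBSCAN is designed for cosine distance and reaches L1, L2, $\chi^2$ and Jensen–Shannon (JS) through random kernel features. In their experiments, the choice of distance has a large effect on clustering quality. Each of the five distances is a sum of coordinate costs, after squaring or normalizing. This suggests a general question: *which sums of coordinate costs allow DBSCAN to scale, and at what accuracy?*

**Prior arts on scaling up DBSCAN.** Gan and Tao [4, 5] introduced approximations that lie between the exact clusterings at two radii, with algorithms for low dimensions. Hashing gives subquadratic algorithms for distances that have a suitable hash family [6]. The guarantees in [3, 7] need assumptions on the data. In L1 and L2, batched near neighbor search is subquadratic for every factor above $1$ [8]. Approximate range counting in high-dimensional L2 is studied in [9].

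**Prior arts on general distances.** Several information divergences can be embedded or hashed [10, 11]. For $\ell_p$ with $p>2$, polynomial-space indexes with a large constant approximation factor are given in [12, 13, 14]. For Bregman divergences, relaxed triangle inequalities give indexes in low dimensions [15], and asymmetry gives lower bounds for non-adaptive indexes [16]. Guha, Indyk and McGregor [17] study which sums of coordinate costs can be sketched in a stream. To our knowledge, no earlier work finds the best subquadratic approximation factor throughout a comparably general class.

**Contribution.** A *monotone cost* on a totally ordered set $\Sigma$ is a symmetric function $\varphi:\Sigma^2\to[0,\infty)$ with $\varphi(a,a)=0$ and
$$\max\{\varphi(a,b),\varphi(b,b')\}\le\varphi(a,b')\qquad\text{whenever } a\le b\le b'.$$
We do not require continuity, convexity, homogeneity or a kernel representation. For $x,y\in\Sigma^d$, let $dist(x,y)=\sum_i\varphi(x_i,y_i)$. Call a pair $1\le\lambda\le C<\infty$ *admissible* if
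$$\varphi(a,b')\le\lambda\,\varphi(a,b)+C\,\varphi(b,b')\qquad\text{for all }a,b,b'\in\Sigma.\tag{1}$$
Let $\lambda^*$ be the infimum of $\lambda$ over admissible pairs, or $\infty$ if there are none. Only the first coefficient is minimized, and the second may be arbitrarily large.

A *$c$-approximate* clustering relaxes the radius from $\varepsilon$ to $c\varepsilon$ and does not relax $minPts$ (Definition 1). Evaluating $\varphi$ takes unit time.

**Theorem 1.** *Fix a monotone cost $\varphi$.*

1. *For every $c>\lambda^*$ there is $\delta>0$ such that $c$-approximate DBSCAN can be solved in $\tilde O(dn^{2-\delta})$ time and $\tilde O(dn)$ space.*
2. *Assume the Orthogonal Vectors Hypothesis. If $1\le c<\lambda^*$, then for no $\delta>0$ can $c$-approximate DBSCAN be solved in $n^{2-\delta}\mathrm{poly}(d)$ time. This holds for each fixed $minPts$.*
3. *If $\lambda^*<\infty$, then for every $\delta>0$ there is a constant $c$ such that $c$-approximate DBSCAN can be solved in $\tilde O(dn^{1+\delta})$ time.*

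*The algorithms succeed with probability at least $1-1/n$ for every data set, dimension, radius and $minPts$.*

The same threshold has a combinatorial meaning that needs no hypothesis. Let $B_\varepsilon(q)$ be the set of data points within distance $\varepsilon$ of $q$. A set $S$ is *valid* for $q$ if $B_\varepsilon(q)\subseteq S\subseteq B_{c\varepsilon}(q)$.

**Theorem 2.** *Fix a monotone cost. If $c>\lambda^*$, then for any $n\ge2$ points in any dimension and any $\varepsilon>0$, some family of $n^{O(1)}$ sets contains a valid set for every $q\in\Sigma^d$. If $1\le c<\lambda^*$, then for every $n$, some instance requires all $2^n$ sets.*

Section 5 derives the following values.

| Cost | $\lambda^*$ |
|---|---|
| $\lvert a-b\rvert^p$ for $p>0$; Huber, Cauchy and Tukey losses | $1$ |
| $\chi^2$, JS, squared Hellinger | $1$ |
| $\lvert a-b\rvert$ rounded up to an integer power of $\mu>1$ | $\mu$ |
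| Symmetrized KL, Pearson and Itakura–Saito divergences | $\infty$ |
| Costs with a tolerance, such as $\max(0,\lvert a-b\rvert-1)$ | $\infty$ |

**Techniques.** We design a random test that fires with probability proportional to the distance, up to a factor arbitrarily close to $\lambda^*$. The test reads one coordinate value of the query. This value cannot simply be rounded. For example, the metric $\mathbf 1[a\ne b]+\mathbf 1[|a-b|>1]$ on $\mathbb R$ encodes comparisons of arbitrary precision. We therefore quantize the value adaptively, using a constant number of bits per test. For every data point, only a small fraction of the outcomes is lost.

Several ingredients are borrowed. Tabulating logarithmically many tests follows Kushilevitz, Ostrovsky and Rabani [18]. Repeated recentering follows Bartal and Gottlieb [12], and its use for partitions follows [19]. Sampling coordinates around a center appears in [14]. Weight doubling comes from range searching [20]. The lower bound combines distributed PCPs [21, 22] with a red–blue reduction in the style of [4].

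## 2 Preliminary

### 2.1 Approximate DBSCAN

The input is a list $X$ of $n$ points in $\Sigma^d$, with repetitions allowed, a radius $\varepsilon>0$ and an integer $m=minPts\ge1$. We use the double approximation of Gan and Tao [5].

**Definition 1.** A *$c$-approximate clustering* consists of a set $K\subseteq X$, a partition of $K$ into clusters, and labels for $X\setminus K$, with the following properties.

- If $|B_\varepsilon(q)|\ge m$ then $q\in K$. If $q\in K$ then $|B_{c\varepsilon}(q)|\ge m$.
- Points of $K$ within distance $\varepsilon$ of each other share a cluster. Each cluster is connected by steps of length at most $c\varepsilon$.
- A point outside $K$ either takes the label of a point of $K$ within distance $c\varepsilon$, or is noise. It may be noise only if no point of $K$ is within distance $\varepsilon$.

Thus, ignoring border points, each exact cluster at radius $\varepsilon$ lies in an output cluster, and each output cluster lies in an exact cluster at radius $c\varepsilon$.

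### 2.2 Additive distances

Suppose $(\lambda,C)$ is admissible, and put $\beta=\log_2(2C)$. Both $\varphi$ and $dist$ satisfy the triangle inequality up to a factor $C$. Repeatedly halving a chain shows that
$$\text{a chain of at most $N$ steps, each of cost at most $\tau$, has endpoint cost at most }(2N)^\beta\tau.\tag{2}$$

Arithmetic, comparing symbols, evaluating $\varphi$ and drawing a uniform random number each take unit time. Our index is given a sorted finite list $U\subseteq\Sigma$ containing all data and query coordinates, which it accesses only by binary search. For clustering, $U$ consists of the $nd$ input values. The notation $\tilde O$ hides powers of $\log(nd|U|)$. Constants may depend on $\varphi$, $c$ and $\delta$. We assume $n$ is large, since bounded $n$ can be handled by brute force.

### 2.3 Orthogonal vectors

The Orthogonal Vectors Hypothesis (OVH) states that for every $\delta>0$ there is $\nu$ with the following property. No randomized $O(N^{2-\delta})$-time algorithm decides whether two lists of $N$ vectors in $\{0,1\}^{\nu\log N}$ contain an orthogonal pair. We assume it for the machine on which the clustering algorithm runs. On the word RAM it follows from the randomized Strong Exponential Time Hypothesis [23].

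**Lemma 1** ([22, Theorem 3.1]). *Let Alice and Bob hold vectors in $\{0,1\}^\ell$, and let $2\le P\le\ell$. There is a polynomial-time protocol of the following form. Merlin sends Alice $O(\ell\log P/P)$ bits. Alice and Bob then toss $O(\log\ell)$ shared coins, and Bob sends Alice $O(P\log P)$ bits. If the vectors are orthogonal, some message of Merlin makes Alice always accept. Otherwise she accepts with probability at most $1/2$, whatever Merlin sends.*

## 3 Random threshold-based methods

Let $c>\lambda^*$. Fix an admissible pair with $\lambda<c$, and choose $\theta\in(0,1/4)$ such that
$$c_0:=\frac{\lambda+\theta}{1-2\theta}<c.$$

### 3.1 A local test

Fix a center $z\in X$ and a scale $s>0$. Set
$$R=3Ccs,\qquad \Lambda=\frac{2C^2}{\theta},\qquad T=\frac{\Lambda R}{\theta},\qquad p=\frac sT,\qquad\gamma=\frac p3\Big(\frac c{c_0}-1\Big).$$
The numbers $p$ and $\gamma\le1/3$ are positive constants that do not depend on $s$.

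A *test* draws independent thresholds $t_1,\dots,t_d$ uniformly from $(0,T]$. The *window* of coordinate $i$ is
$$I_i=\{u\in U:\Lambda\varphi(u,z_i)<t_i\}.$$
By monotonicity, it is an interval containing $z_i$. Coordinate $i$ is *exposed* for a point $y$ if $y_i\notin I_i$. The *key* of $y$ is:

- $\mathsf{none}$, if no coordinate is exposed;
- $\mathsf{many}$, if at least two are exposed;
- $(e,i,y_i)$, if only $i$ is exposed. The flag $e$ is $1$ if $\varphi(y_i,u)\ge t_i$ for all $u\in I_i$, and $0$ otherwise.

To compute the flag, it suffices to check the nearer endpoint of $I_i$. Whether the test *fires* on two keys is decided by the first rule that applies.

1. If either key is $\mathsf{many}$, it does not fire.
2. If the keys are $(e,i,u)$ and $(e',i,u')$ with the same $i$, it fires exactly when $\varphi(u,u')\ge t_i$.
3. Otherwise, it fires exactly when at least one key has flag $1$.

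Order the keys as $\mathsf{none}$, $\mathsf{many}$, and then all of $\{0,1\}\times[d]\times U$ lexicographically. For a data point $x$, let $F_x$ be the outcome as a function of the other key. A *breakpoint* is a gap between consecutive keys at which $F_x$ changes.

Each $F_x$ has at most $11$ breakpoints. This is immediate if the key of $x$ is $\mathsf{none}$ or $\mathsf{many}$. Otherwise, let $i$ be its coordinate. For each flag value, $F_x$ is constant on the triples with coordinate below $i$, and on those with coordinate above $i$. It has at most three pieces on coordinate $i$, because $\{u:\varphi(u,x_i)<t_i\}$ is an interval. This gives at most $2+2\cdot5$ pieces, which binary search finds.

### 3.2 Preprocessing and finding neighborhoods

Given a failure probability $\zeta\le 1/10$, let $k=\lceil\gamma^{-2}\log_2(n/\zeta)\rceil$ and $A=\lceil44/\gamma\rceil$.

> **Algorithm 1: Local index for $(z,s)$**
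>
> 1. Let $Y=B_R(z)$. Draw $k$ independent tests, with outcome functions $F_{j,x}$ for $j\in[k]$ and $x\in Y$.
> 2. Create a root at which every $x\in Y$ has weight $1$.
> 3. For $j=1,\dots,k$, expand each node of depth $j-1$ as follows. Let $W$ be its total weight.
>    - The *load* of a gap is the total weight of the points $x$ for which $F_{j,x}$ has a breakpoint there.
>    - Scan the loaded gaps in order. Cut at a gap when the load since the last cut, including this gap, exceeds $11W/A$.
>    - Create a child for each resulting interval of keys. If $F_{j,x}$ is constant on the interval, record its value. Otherwise call $x$ *undecided* and double its weight in that child.
> 4. At each leaf, store the set of $x\in Y$ with at most $(p+\gamma)k$ recorded ones along the path.

A query computes its $k$ keys and follows them to a leaf.

We also need a first center. In each coordinate, sort the data values and split between consecutive values whose cost exceeds $2C\varepsilon$. Call the pieces *runs*. Points that lie in the same run in every coordinate form a *bucket*. Let
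$$J=\lceil\log_2(2Cd(2n)^\beta)\rceil,\qquad \zeta=\frac1{10(J+1)}.$$
Build independent local indexes for all $z\in X$ and all $s=2^j\varepsilon$ with $0\le j\le J$.

> **Algorithm 2: Finding a neighborhood of $q$**
>
> 1. For each $i$, find a run containing a value $u$ with $\varphi(q_i,u)\le\varepsilon$. Find the bucket with these runs. If any search fails, return $\emptyset$. Otherwise let $z$ be a point of the bucket.
> 2. For $j=J,\dots,0$, query the local index for $(z,2^j\varepsilon)$ to obtain $S$. If $S=\emptyset$ or $j=0$, return a pointer to $S$. Otherwise replace $z$ by the first member of $S$.

Section 4.2 shows that preprocessing takes $\tilde O(dn^\kappa)$ time for a constant $\kappa\ge2$.

### 3.3 aDBSCAN and aOPTICS

To keep preprocessing affordable, we index small blocks. A *sweep* over $Z\subseteq X$ splits $Z$ into $O(n^{1-1/\kappa})$ blocks of at most $\lceil n^{1/\kappa}\rceil$ points. For each block in turn, it builds an odd number $\Theta(\log n)$ of independent indexes and queries each of them with every point of $X$.

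> **Algorithm 3: aDBSCAN**
>
> 1. Sweep over $X$. For each $q$ and each block, take the median size of the returned sets. Put $q$ in $K$ if these medians sum to at least $m$.
> 2. Make each point of $K$ an active cluster. While active clusters remain:
>    - Sweep over their points. For each stored set, precompute two representatives from different clusters if possible, and otherwise one, unless the set is empty.
>    - Each active point inspects the representatives returned to it. It selects one that lies in another cluster and is within distance $c\varepsilon$, if there is one.
>    - Merge along the selected pairs. Deactivate each cluster that took part in no merge.
> 3. Sweep over $K$, with one representative per nonempty set. Give each point outside $K$ the label of a returned representative within distance $c\varepsilon$. If there is none, label it noise.

For a range of radii $[\varepsilon_0,\varepsilon_1]$, *aOPTICS* chooses $c'\in(\lambda^*,c)$. It runs aDBSCAN with factor $c'$ at the radii $r_j=\varepsilon_0(c/c')^j$, up to the first that is at least $\varepsilon_1$. It spans each cluster of run $j$ by a star with edge weights $r_j$. It then orders $X$ by Prim's algorithm on the union of these stars, and plots the weight at which each point is reached ($\infty$ at a restart).

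## 4 Theoretical analysis

### 4.1 Estimate distances

**Lemma 2.** *If $q$ and $x$ are both within distance $R$ of $z$, then*
$$\frac{dist(q,x)}{c_0T}\le\Pr[\text{the test fires on the keys of }q,x]\le\frac{dist(q,x)}T.$$

*Proof.* Write $\varphi_i=\varphi(q_i,x_i)$. If the test fires, then $t_i\le\varphi_i$ for some $i$. Under rule 2 this is the definition. Under rule 3, one point has flag $1$ at a coordinate $i$, and the other point's value lies in $I_i$. A union bound gives the upper estimate.

For the lower estimate, let $E_i$ be the event that $(\lambda+\theta)t_i\le\varphi_i$ and no coordinate other than $i$ is exposed for either point. For each point, the exposure probabilities sum to at most $\Lambda R/T=\theta$. Also $\varphi_i\le2CR\le T$. By independence,
$$\Pr[E_i]\ge(1-2\theta)\frac{\varphi_i}{(\lambda+\theta)T}=\frac{\varphi_i}{c_0T}.$$
Any two values $u,u'\in I_i$ satisfy
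$$\varphi(u,u')<2Ct_i/\Lambda=\theta t_i/C.\tag{3}$$
Hence on $E_i$, coordinate $i$ is exposed for at least one point. In particular, the events $E_i$ are disjoint.

It remains to show that the test fires on $E_i$. If $i$ is exposed for both points, it fires by rule 2. Otherwise, by symmetry, suppose it is exposed only for $q$. For every $u\in I_i$, (1) and (3) give
$$(\lambda+\theta)t_i\le\varphi(q_i,x_i)\le\lambda\varphi(q_i,u)+C\varphi(u,x_i)\le\lambda\varphi(q_i,u)+\theta t_i.$$
So $\varphi(q_i,u)\ge t_i$ throughout $I_i$. Thus $q$ has flag $1$, and the test fires by rule 3. ∎

The last display explains the definition of $\lambda^*$. A narrow window absorbs any value of $C$, but it cannot absorb $\lambda$.

### 4.2 Identify neighborhoods

**Lemma 3.** *In Algorithm 1, every node has at most $A$ children. On every root-to-leaf path, every $x\in Y$ is undecided at most $\gamma k$ times.*

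*Proof.* The total load at a node is at most $11W$, and each cut consumes more than $11W/A$. There are therefore fewer than $A$ cuts.

The gaps inside any one interval have total load at most $11W/A$. Each undecided point contributes its weight to this load, so the child's total weight is at most $(1+11/A)W$. If $x$ is undecided $u$ times on a path, then
$$2^u\le n(1+11/A)^k\le n\,2^{22k/A}\le n\,2^{\gamma k/2}.$$
Since $\log_2n\le\gamma^2k\le\gamma k/2$, we get $u\le\gamma k$. ∎

**Lemma 4.** *Fix $q$ with $dist(q,z)\le2cs$. With probability at least $1-\zeta$, the local index returns a set $S$ with $B_s(q)\subseteq S\subseteq B_{cs}(q)$.*

*Proof.* Every $x\in B_s(q)$ has $dist(x,z)\le C(s+2cs)\le R$, so $B_s(q)\subseteq Y$. For $x\in Y$, let $Z_x$ count the tests that fire on $q,x$. By Lemma 2, each test fires with probability at most $p$ if $dist(q,x)\le s$. It fires with probability at least $cp/c_0=p+3\gamma$ if $dist(q,x)>cs$.

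Apply Hoeffding's inequality and a union bound. Except with probability $ne^{-2\gamma^2k}\le\zeta$, all points of the first kind have $Z_x\le(p+\gamma)k$, and all of the second kind have $Z_x>(p+2\gamma)k$. Lemma 3 holds for every outcome of the tests, so the number of recorded ones lies in $[Z_x-\gamma k,Z_x]$. The leaf therefore contains all points of the first kind and none of the second. ∎

**Theorem 3.** *For a monotone cost and $c>\lambda^*$, there is a constant $\kappa\ge2$ such that the index of Section 3.2 is built in $\tilde O(dn^\kappa)$ time. For each fixed $q\in U^d$, Algorithm 2 takes $\tilde O(d)$ time and returns a valid set with probability at least $9/10$.*

*Proof.* There are $n(J+1)$ local indexes. Each needs $\tilde O(dn)$ time for its keys and breakpoints, and $\tilde O(n)$ time at each of its $O(A^k)=(nJ)^{O(1)}$ nodes. A query to it takes $O(dk)$ time. Since $J=O(\log(nd))$, these costs fit the stated bounds.

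Consider step 1. The data values within cost $\varepsilon$ of $q_i$ have pairwise cost at most $2C\varepsilon$, so by monotonicity they lie in one run. If there is such a value, then the closest data value on one of the two sides of $q_i$ is also one. Binary search thus finds the runs, and then the bucket, in $O(d\log n)$ time. This bucket contains $B_\varepsilon(q)$, and a failed search means that $B_\varepsilon(q)=\emptyset$. Applying (2) in each coordinate gives $dist(q,z)\le2^J\varepsilon$.

In step 2, suppose that $dist(q,z)\le2cs$ at scale $s$. The center depends only on indexes at larger scales, so Lemma 4 applies. Suppose its conclusion holds. If $S=\emptyset$, then $B_\varepsilon(q)=\emptyset$. Otherwise the new center is within $cs=2c(s/2)$ of $q$, as the next scale requires. At scale $\varepsilon$ the set is valid. The total failure probability is at most $(J+1)\zeta=1/10$. ∎

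*Proof of Theorem 2 for $c>\lambda^*$.* The pair $(B_\varepsilon(q),B_{c\varepsilon}(q))$ takes at most $3^n$ values. Choose one query for each value, and include its coordinates in $U$. For every $z\in X$, build $n$ independent local indexes with $s=\varepsilon$ and $\zeta=1/10$.

Consider a chosen query $q$ and any $z\in B_\varepsilon(q)$. All $n$ indexes at $z$ fail for $q$ with probability at most $10^{-n}$. Since $3^n10^{-n}<1$, some outcome serves every chosen query that has a nonempty neighborhood. Its $n^{O(1)}$ leaf sets, together with $\emptyset$, form the family. ∎

### 4.3 Ensure the quality of aDBSCAN and aOPTICS

*Proof of Theorem 1(1).* By Theorem 3, each block costs $\tilde O(dn)$ time and space. A sweep therefore takes $\tilde O(dn^{2-1/\kappa})$ time, and space is reused between blocks. By a Chernoff bound, with probability at least $1-n^{-3}$, every point receives a majority of valid sets from every block. Each sweep uses fresh randomness. Assume that this event holds in all of them.

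*Core points.* Each median lies between the block's neighbor counts at radii $\varepsilon$ and $c\varepsilon$. The sum lies in $[\,|B_\varepsilon(q)|,|B_{c\varepsilon}(q)|\,]$, so $K$ satisfies Definition 1.

*Clusters.* Every selected pair is verified to be within distance $c\varepsilon$. Suppose an active point $q$ has an $\varepsilon$-neighbor in another active cluster. A valid set from that neighbor's block contains the neighbor, so one of its representatives lies outside $q$'s cluster. This representative is within distance $c\varepsilon$, and so $q$'s cluster merges.

Consequently, a cluster is deactivated only when it has no $\varepsilon$-neighbor in another active cluster. At termination, no two clusters are within distance $\varepsilon$. Each cluster that stays active contains at least two clusters of the previous round, so there are $O(\log n)$ rounds.

*Border points.* A point with an $\varepsilon$-neighbor in $K$ receives a nonempty valid set, whose representative supplies a label.

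There are $O(\log n)$ sweeps, so the claim holds with $\delta=1/\kappa$. ∎

For the aOPTICS plot, define the *valleys at level $r_j$* as follows. Cut the ordering before each point whose plotted value exceeds $r_j$, and keep the points declared core in one of the runs $0,\dots,j$.

**Corollary 1.** *Fix a monotone cost and $c>\lambda^*$, and let $G=2+\log(\varepsilon_1/\varepsilon_0)$. Then aOPTICS takes $\tilde O(dn^{2-\delta}G\log G)$ time, and with probability at least $1-1/n$ the following holds for all $\varepsilon\in[\varepsilon_0,\varepsilon_1]$. At the first level $r_j\ge\varepsilon$, the core points of each exact $\varepsilon$-cluster lie in one valley, and each valley lies in one exact $c\varepsilon$-cluster.*

*Proof.* There are $O(G)$ runs. With $\Theta(\log(nG))$ indexes per block, all of them succeed with the stated probability. Prim's algorithm exhausts a component of the edges of weight at most $r_j$ before leaving it, so the valleys are these components. Run $j$ gives the first inclusion. Every cluster of runs $0,\dots,j$ lies among the core points of one exact cluster at radius $c'r_j\le c\varepsilon$. This gives the second. ∎

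### 4.4 Approach linear time

For Theorem 1(3), we use the order on $\Sigma$ to build random partitions. We may assume $\log d\le n$, since otherwise brute force takes $\tilde O(d)$ time.

**Lemma 5.** *Let $(\lambda,C)$ be admissible and $0<\delta<1$. There are a constant $M=M(C,\delta)$ and a random partition of $X$, computable in $\tilde O(dn)$ time, with the following properties. Every part has diameter at most $2CM\varepsilon$. Each pair within distance $\varepsilon$ shares a part with probability at least $n^{-\delta}/2$.*

*Proof.* Start with the buckets of Section 3.2, which separate no pair within distance $\varepsilon$. By (2), each bucket lies within distance $2^JM\varepsilon$ of any of its points, for any $M\ge1$. We halve this radius $J$ times.

Suppose a part $Y$ lies within distance $\rho=2^jM\varepsilon$ of its center $z\in Y$. Put $\alpha=1/(\beta+1)$ and $N=\lceil(\rho/\varepsilon)^\alpha\rceil$. Independently for each coordinate $i$, draw $w_i$ uniformly from $(0,\rho]$ and set $\tau_i=w_i/(4N)^\beta$. Partition the sorted values of $Y$ in this coordinate as follows.

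1. Scan the values, starting a new *atom* whenever the cost from the first value of the current atom exceeds $\tau_i$.
2. Cut between consecutive values whose cost exceeds $\tau_i$. Also cut at every $N$-th boundary between atoms, with a uniform random offset.
3. Merge all pieces that contain a value within cost $w_i$ of $z_i$.

Call the results *cells*, and hash each point to its tuple of cells.

*Far pairs.* A piece from step 2 is spanned by at most $2N$ steps of cost at most $\tau_i$. By (2), its diameter is at most $w_i$. Two values of the merged cell are joined through $z_i$ by four steps of cost at most $w_i$. So every cell has diameter at most $4C^2w_i$. A pair $x,y\in Y$ with $dist(x,y)>\rho/2$ therefore collides with probability at most
$$\prod_i\Big(1-\frac{\varphi(x_i,y_i)}{4C^2\rho}\Big)\le e^{-1/(8C^2)}.$$

*Near pairs.* Let $dist(x,y)\le\varepsilon$. The probability that $\varphi(x_i,y_i)>\tau_i$ for some $i$ is at most $(4N)^\beta\varepsilon/\rho$.

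Now suppose $\varphi(x_i,y_i)\le\tau_i$. The first values of consecutive atoms have cost above $\tau_i$, so at most one atom boundary lies between $x_i$ and $y_i$. Only the offset can cut it, which has probability $1/N$ given $w_i$. Separation also requires one of the two values to have cost above $w_i$ from $z_i$. This has probability at most $(\varphi(x_i,z_i)+\varphi(y_i,z_i))/\rho$. Summing over $i$, the pair is separated with probability at most
$$(4N)^\beta\frac\varepsilon\rho+\frac2N\le(8^\beta+2)(2^jM)^{-\alpha}=:\pi_j.$$

*Halving the radius.* Group $Y$ by $h=\lceil40C^2\ln n\rceil$ independent hashes. Choose a center in each group, and turn all points farther than $\rho/2$ from it into singletons. By the bound for far pairs, this last step affects some point of $Y$ with probability at most $n^{-3}$.

The $\pi_j$ decrease geometrically. We can thus choose a constant $M$ for which all $\pi_j\le1/2$ and $2h\sum_j\pi_j\le\delta\ln n$. A near pair that has survived so far survives level $j$ with probability at least
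$$e^{-2h\pi_j}-n^{-3}\ge e^{-2h\pi_j}(1-n^{-2}).$$
Since $J=O(n)$, the product over all levels is at least $n^{-\delta}/2$. The final radius is $M\varepsilon$, which gives the diameter bound. Each level takes $\tilde O(dn)$ time by sorting. ∎

*Proof of Theorem 1(3).* Draw $L=\lceil10n^\delta\ln n\rceil$ partitions from Lemma 5. With probability at least $1-n^{-3}$, every pair within distance $\varepsilon$ shares some part. Put $c=4C^2M$.

Call a part *large* if it has at least $m/L$ points. For a large part $Y$, let $\Gamma(Y)$ be the union of all parts that meet $Y$. Add $Y$ to $K$ if $|\Gamma(Y)|\ge m$.

If $q$ is a true core point, its $L$ parts cover $B_\varepsilon(q)$. One of them is large, and its set $\Gamma$ contains $B_\varepsilon(q)$, so $q\in K$. Conversely, $\Gamma(Y)\subseteq B_{c\varepsilon}(q)$ for every $q\in Y$. Now connect points of $K$ that share a part. Label each other point from a point of $K$ in one of its parts, if there is one. The result satisfies Definition 1.

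There are at most $nL^2/m$ large parts. The test $|\Gamma(Y)|\ge m$ is immediate if $|Y|\ge m$. Otherwise, list the at most $mL$ distinct parts that meet $Y$, and scan them until $m$ distinct points have been seen or the list ends. Each point occurs at most $L$ times, so this takes $\tilde O(mL)$ time. The total is $\tilde O(dnL+nL^3)=\tilde O(dn^{1+3\delta})$. Replace $\delta$ by $\delta/3$. ∎

### 4.5 Rule out smaller factors

Let $1\le c<\lambda^*$, and fix a finite $\lambda\in(c,\lambda^*)$. For any integer $H\ge1$, the pair $(\lambda,\lambda H)$ is not admissible. Hence there are symbols $a,b,b'$ and a rational $r>0$ with
$$\varphi(a,b)+H\varphi(b,b')<r<\varphi(a,b')/\lambda.\tag{4}$$

For an integer $Q\ge1$, work in dimension $d=QH$ with radius $\varepsilon=Qr$. Encode a set $S\subseteq[d]$ of size $Q$ by a *red* point that equals $a$ on $S$ and $b$ elsewhere. Encode any set $V\subseteq[d]$ by a *blue* point that equals $b$ on $V$ and $b'$ elsewhere. By (4), for $0\le\sigma<1$, the distance between these two points satisfies
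$$\begin{aligned}
S\subseteq V&\ \Longrightarrow\ dist\le Q\varphi(a,b)+QH\varphi(b,b')<\varepsilon,\\
|S\cap V|\le\sigma Q&\ \Longrightarrow\ dist\ge(1-\sigma)Q\varphi(a,b')>(1-\sigma)\lambda\varepsilon.
\end{aligned}\tag{5}$$

*Proof of Theorem 2 for $c<\lambda^*$.* Take $Q=1$, $H=n$ and $\sigma=0$. Let the data be the red points of the $n$ singletons. By (5), the only valid set for the blue query $V$ is $V$ itself. ∎

*Proof of Theorem 1(2).* Suppose that an $n^{2-\delta}\mathrm{poly}(d)$-time algorithm exists, with $0<\delta<1$. Fix any $\nu$, and take an orthogonal vectors instance of size $N$ and dimension $\ell=\nu\log N$.

In Lemma 1, choose the constant $P$ so that Merlin has at most $N^{\delta/4}$ possible messages. Keeping his message fixed, repeat the rest of the protocol a constant number of times, until its soundness error $\sigma$ satisfies $(1-\sigma)\lambda\ge c$. There are now $Q=\mathrm{poly}(\ell)$ coin sequences and a constant number $H$ of messages for Bob. Identify $[d]$ with the pairs (coin sequence, Bob's message). Since $H$ is constant, (4) uses three fixed symbols.

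For each vector of Bob, create the red point of the $Q$ pairs that he produces. For each vector of Alice and each message of Merlin, create the blue point of the pairs that she accepts. Repeat each point $m$ times, so that all points are core.

If an orthogonal pair exists, then by (5) some red point and some blue point are within distance $\varepsilon$, and they share a cluster. Otherwise all red–blue distances exceed $c\varepsilon$, and no cluster contains both colors. The clustering therefore decides the instance.

We have $n=O(N^{1+\delta/4})$ and $d=\mathrm{polylog}\,N$, so the total time is $O(N^{2-\delta/2})$. This holds for every $\nu$, contradicting OVH. ∎

## 5 Thresholds of common distance measures

**Proposition 1.** *Let $\varphi(a,b)=g(|a-b|)$ on $\mathbb R$, where $g$ is nondecreasing and $g(0)=0$.*

1. *$\lambda^*<\infty$ if and only if there is a constant $D$ with $g(2t)\le Dg(t)$ for all $t$.*
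2. *If $g(t)/t^p$ is nonincreasing for some $p>0$, then $\lambda^*=1$.*
3. *If $g(t)=\mu^{\lceil\log_\mu t\rceil}$ for $t>0$, where $\mu>1$, then $\lambda^*=\mu$.*

*Proof.* Inequality (1) is equivalent to $g(s+t)\le\lambda g(s)+Cg(t)$ for all $s,t\ge0$.

For the first claim, set $s=t$ in one direction, and use $g(s+t)\le g(2\max(s,t))$ in the other.

For the second, fix $\eta>0$. If $t\le\eta s$, then $g(s+t)\le(1+\eta)^pg(s)$. Otherwise $g(s+t)\le(1+1/\eta)^pg(t)$.

For the third, $g(s+t)\le\mu g(s)$ if $t\le(\mu-1)s$, and otherwise $g(s+t)\le\mu^2g(t)/(\mu-1)$. Taking $s=1$ and $t\to0$ forces $\lambda\ge\mu$. ∎

The Huber, Cauchy and Tukey losses satisfy the second claim with $p=2$. Costs with a tolerance violate the condition in the first claim. So does symmetrized Itakura–Saito, which equals $2\cosh(a-b)-2$ in logarithmic coordinates.

**Proposition 2.** *Let $\varphi(a,b)=bf(a/b)$ on $(0,\infty)$. Suppose $f\ge0$ is convex, $f(t)=tf(1/t)$, and $f(t)/(t-1)^2$ has a finite positive limit at $t=1$. If $f(0^+)<\infty$, then $\lambda^*=1$, even after extending $\varphi$ continuously to $[0,\infty)$. Otherwise $\lambda^*=\infty$.*

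*Proof.* The cost is symmetric, and convex in each argument with its minimum on the diagonal. It is therefore monotone.

Suppose $f(0^+)<\infty$. Then
$$\varphi(a,b)=w(u)\,(\sqrt a-\sqrt b)^2,\qquad u=\frac{\sqrt a}{\sqrt a+\sqrt b},$$
for a continuous positive function $w$ on $[0,1]$. Fix a small $\eta>0$. If $\varphi(b,b')\ge\eta\varphi(a,b')$, then (1) holds with $C=1/\eta$. Otherwise $|\sqrt b-\sqrt{b'}|\le\eta'|\sqrt a-\sqrt{b'}|$, where $\eta'=(\eta\max w/\min w)^{1/2}$. Replacing $b'$ by $b$ then changes $u$ by at most $\eta'$, and multiplies the squared factor by at least $(1-\eta')^2$. By uniform continuity of $w$, we get $\varphi(a,b')\le(1+o(1))\varphi(a,b)$ as $\eta\to0$. Hence $\lambda^*=1$.

Conversely, suppose $(\lambda,C)$ is admissible. Take $a=1$, $b=1/(2C)$ and $b'<b$. Since $f$ is nonincreasing on $(0,1]$,
$$f(b')\le\lambda f(b)+Cb\,f(b'/b)\le\lambda f(b)+f(b')/2.$$
So $f(b')\le2\lambda f(b)$, and $f(0^+)$ is finite. ∎

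The $\chi^2$ cost $(a-b)^2/(a+b)$, JS and squared Hellinger have finite $f(0^+)$. Symmetrized KL, $(a-b)\ln(a/b)$, and symmetrized Pearson, $(a-b)^2(1/a+1/b)$, do not.

## 6 Conclusion

For monotone additive distances, one inequality on three symbols locates the best accuracy attainable by DBSCAN in truly subquadratic time, assuming OVH. The distances handled by sDBSCAN all have threshold $1$. Symmetrized KL, a close relative of JS, admits no constant factor under the same hypothesis.

Our results leave the case $c=\lambda^*$ open and do not cover asymmetric costs. Monotonicity cannot simply be dropped for black-box algorithms. A metric with nonzero values in $\{1,2\}$ satisfies (1) with $\lambda=C=1$, yet finding a single hidden pair at distance $1$ takes $\Omega(n^2)$ evaluations. Finally, the saving $\delta$ in Theorem 1(1) is very small, and we make no claim of practical speed. Determining the best exponent for each $c>\lambda^*$ remains open.
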